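# Minimax Wasserstein Survival Regression under Light and Heavy Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein-Kaplan-Meier regression relates the random survival distributions of $n$ subgroups to covariates, using a right-censored sample from each subgroup. Zhou and Müller obtained the pointwise rate $n^{-1/2}+\lambda^{-1/4}$ for Poisson subgroup sizes with mean $\lambda\gg\log n$, when the censoring survival function is bounded away from zero. We determine the minimax rate and allow much heavier censoring. Suppose that the survival distributions are continuous and supported on a fixed bounded interval, that the covariates have finite fourth moments and nonsingular covariance, and that censoring is independent within subgroups. Suppose also that the censoring survival function is at least $\eta$ times the $\gamma$th power of the survival function. For Poisson sizes with $\lambda\ge\log n$, the minimax rate in the Wasserstein metric is
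$$n^{-1/2}+(1+\eta\lambda\log n)^{-\min\{1/4,\;1/(2+2\gamma)\}}.$$
An analogous result holds for every fixed subgroup size. One estimate attains these rates, uniformly over bounded sets of covariates and without knowledge of $\eta$, $\gamma$ or the censoring distributions. We also bound its error under arbitrary within-subgroup independent censoring and, subject to moment conditions, for unbounded survival times.

**Keywords:** bias correction, Fréchet regression, minimax rate, polynomial approximation, right censoring

## 1 Introduction

Survival data often come from many subgroups, each with its own survival distribution and its own pattern of loss to follow-up. Zhou and Müller (2025) treat the survival distributions as random responses in a Fréchet regression (Petersen and Müller, 2019), and replace each response by its Kaplan-Meier (KM) estimator. The result is the Wasserstein-Kaplan-Meier (WKM) estimate. They assume continuous survival distributions with endpoint $\tau<\infty$, a probability at least $\eta>0$ that the censoring time exceeds $\tau$, and Poisson subgroup sizes with mean $\lambda_n\gg\log n$. Their Theorem 1 gives the pointwise rate $n^{-1/2}+\lambda_n^{-1/4}$ and the uniform rate $n^{-1/\{2(1+\varepsilon)\}}+\lambda_n^{-1/4}$.

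More is known without censoring. Bigot et al. (2018) bounded the risk of empirical Wasserstein barycenters, and Zhou and Müller (2023) studied regression with empirical measures. Peng et al. (2026) related barycenter estimation to binomial mixtures, for which plug-in methods can be improved (Tian et al., 2017; Vinayak et al., 2019). The closest result to ours is due to Bourarach et al. (2026). For $n$ distributions on a compact interval, with $N$ uncensored draws from each, they proved that the minimax rate for the barycenter is
$$n^{-1/2}+N^{-1/2}+\{N\log(2n)\}^{-1/4}.$$
Their method estimates Legendre coefficients of each quantile function without bias from the order statistics. Under censoring these order statistics are not observed. The censoring distribution cannot simply be learned by pooling either, since it varies across subgroups and may depend on the subgroup's survival distribution.

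This paper makes three contributions to the censored problem. First, we construct an estimator of a quantile function whose bias can be reduced at a controlled cost in variance, whatever the censoring distribution. Second, we derive a uniform error bound for the resulting regression estimate. It requires continuous survival distributions, independent censoring within subgroups and moment conditions, and it allows the subgroup sizes to depend on the responses. Third, for bounded survival times we prove matching lower bounds over a scale of censoring classes, for every fixed subgroup size and for Poisson sizes with mean at least $\log n$.

Under the conditions of Zhou and Müller (2025), with finite fourth moments for the covariates, the pointwise and uniform rates both become $n^{-1/2}+(\lambda_n\log n)^{-1/4}$. No estimate does better in the worst case, and the WKM estimate misses this rate when $\lambda_n=o(n^2)$. The same rate persists when the censoring survival function decays as fast as the survival function itself. For faster polynomial decay the exponent changes, but the effective subgroup size remains $\lambda_n\log n$.

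Several tools come from earlier work. Pairing polynomial approximation with moment-matching lower bounds goes back to Lepski et al. (1999) and Cai and Low (2011), and moment matching is also how Bourarach et al. (2026) prove their lower bound. Polynomial extrapolation to events that are rarely observed is used by Orlitsky et al. (2016) and Wu and Yang (2019). Taylor expansion around a pilot, with an independent subsample for each factor, appears in Koltchinskii and Li (2023). The new ingredient is a multiscale decomposition of the cumulative hazard, which lets these tools work under unknown censoring without logarithmic losses.

Section 2 fixes notation and Section 3 constructs the estimate. Section 4 states the convergence rates, and Section 5 discusses their scope. Proofs are in the Supplementary Material.

## 2 Preliminaries

Let $\mathcal T$ be $[0,\tau]$ or $[0,\infty)$, and let $\mathcal W$ consist of the probability measures on $\mathcal T$ with finite second moment. We write $F_\mu$, $S_\mu=1-F_\mu$ and $Q_\mu$ for the distribution, survival and quantile functions of $\mu$. With $\|\cdot\|$ the norm of $L^2(0,1)$, the Wasserstein metric is
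$$d_{\mathcal W}(\mu_1,\mu_2)=\|Q_{\mu_1}-Q_{\mu_2}\|.$$
The quantile functions form a closed convex set. For $f\in L^2(0,1)$, let $\operatorname{Proj}f\in\mathcal W$ be the measure whose quantile function is nearest to $f$. The map $\operatorname{Proj}$ is 1-Lipschitz.

Throughout, $s=1/2+\mathrm i\xi$ with $\xi\in\mathbb R$. The Mellin transform $\mathcal Mf(s)=\int_0^\infty f(u)u^{s-1}du$ satisfies Plancherel's identity
$$\int_0^\infty|f(u)|^2du=\frac1{2\pi}\int_{\mathbb R}|\mathcal Mf(s)|^2d\xi. \tag{1}$$
Moreover,
$$Q_\mu(1-u)=\int_0^\infty\mathbf 1\{u<S_\mu(t)\}\,dt,\qquad \mathcal M\mathbf 1_{(0,S_\mu(t))}(s)=\frac{S_\mu(t)^s}{s}. \tag{2}$$
It therefore suffices to estimate complex powers of the survival function.

The Euclidean norm is $\|\cdot\|_E$, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable. The letter $A$ denotes an absolute constant that may change between occurrences. The constants in $\lesssim$ and $\asymp$ are also absolute.

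## 3 Methodology

### 3.1 A bias-corrected quantile estimator

Let $T_1,\dots,T_N\sim\mu$ and $C_1,\dots,C_N\sim\nu$ be mutually independent, where $\mu$ has no atoms and $\nu$ is any probability measure on $[0,\infty]$. We observe $Y_j=\min(T_j,C_j)$ and $\delta_j=\mathbf 1\{T_j\le C_j\}$. Put
$$S=S_\mu,\qquad \Lambda=-\log S,\qquad H(t)=P(Y_1\ge t)=S(t)\,\nu([t,\infty]).$$
Fix an integer $L$ with $1\le L\le N/50$, and form $50L$ disjoint blocks of $b=\lfloor N/(50L)\rfloor$ observations. We estimate $S(t)^s$ in four steps.

*Step 1: stopped Nelson-Aalen estimators.* Let $\kappa\in(0,1/2]$ be a small absolute constant, fixed in the proof of Lemma S.2. Set $\zeta=|s|/(\kappa L)$ and $r=\lceil\zeta^2\rceil$. Let $J=0$ if $\zeta>1$, and otherwise let $J$ be the largest integer with $2^J\zeta\le1$. Then
$$\zeta^2\le r4^{-J}\le4\zeta^2,\qquad 2^J\le L,\qquad J=0\ \text{ if } r\ge2. \tag{3}$$
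For one block, let $R(t)$ be the number at risk and $D(t)$ the number of observed deaths up to time $t$. Define
$$I(t)=\mathbf 1\{R(t)\ge r\},\qquad q(t)=EI(t),\qquad X(t)=\int_0^t\frac{I}{R}\,dD,$$
with $0/0=0$. Since $D$ has compensator $\int R\,d\Lambda$, the mean of $X(t)$ is $\Lambda_0(t)=\int_0^tq\,d\Lambda$.

*Step 2: recovering hazard lost by stopping.* For $x=\sin^2\phi\in[0,1]$, define the Fejér polynomials
$$y_j(x)=\prod_{l=0}^j\cos^2(2^l\phi)=\frac{\sin^2(2^{j+1}\phi)}{4^{j+1}\sin^2\phi},\qquad j\ge0.$$
The degree of $y_j$ in $x$ is $2^{j+1}-1$, and $0\le y_{j+1}\le y_j\le y_0=1-x$. The two formulas give
$$1-y_j(x)\le4^{j+1}x,\qquad y_j(x)^2\le\frac{1-x}{4^{j+1}x}. \tag{4}$$
Fix once and for all a nonnegative $\varphi\in C^2[0,1]$ with $\varphi(y)=1/(1-y)$ for $y\le1/2$. By Jackson's theorem (DeVore and Lorentz, 1993), there are polynomials $\varphi_l$ of degree at most $2^l$ with $\sup_{[0,1]}|\varphi-\varphi_l|\lesssim4^{-l}$. We take $\varphi_0=0$ and put
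$$f_j=\begin{cases}y_{j-1}-y_j,&1\le j\le J,\\ y_J(1-y_J)\{\varphi_{j-J}(y_J)-\varphi_{j-J-1}(y_J)\},&j>J.\end{cases}$$
Each $f_j$ has degree at most $2^{j+2}$ and vanishes at 0 and 1, so we can write $f_j(x)=x(1-x)\sum_ka_{jk}x^k$. Computing $X,I',I_1,I_2,\dots$ from distinct blocks, at most $2^{j+2}$ in all, set
$$\hat\Lambda_j(t)=\int_0^t\Big(\sum_ka_{jk}I_1\cdots I_k\Big)(1-I')\,dX.$$
This statistic is unbiased for $\Lambda_j(t)=\int_0^tf_j(q)\,d\Lambda$.

*Step 3: exponentiation.* Let $X_*$ be the median of $16L-1$ copies of $X(t)$, and let $X_1,\dots,X_L$ be further copies. For $j\ge1$, take $k_j=\lfloor L2^{-j-|j-J|/2}\rfloor$ copies $\hat\Lambda_{jl}$ of $\hat\Lambda_j(t)$. Define
$$P_0=\sum_{k=0}^L\frac{(-s)^k}{k!}\prod_{l=1}^k(X_l-X_*),\qquad P_j=\sum_{k=0}^{k_j}\frac{(-s)^k}{k!}\prod_{l=1}^k\hat\Lambda_{jl}.$$
All but finitely many $P_j$ equal 1.

*Step 4: damping where few subjects are at risk.* Write $y_J(x)=(1-x)\sum_ka_kx^k$, so that $a_0=1$. From at most $2L$ further blocks form
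$$G=1-\{1-I'(t)\}\sum_ka_kI_1(t)\cdots I_k(t).$$
Our estimator of $S(t)^s$ is
$$\Psi(t,s)=G\,e^{-sX_*}\prod_{j\ge0}P_j.$$

All copies above use disjoint blocks, allocated by a fixed rule that depends only on $L$ and $J$. This is possible because $\sum_{j\ge1}2^jk_j\le6L$, so at most $43L$ blocks are needed.

The factor $G$ vanishes when all its indicators vanish. Thus $\Psi(t,s)=0$ if $t>\max_jY_j$ or $r>b$. Following (2), we define
$$\hat Q(1-u)=\frac1{2\pi}\int_{\mathbb R}\frac{u^{-s}}s\int_0^\infty\Psi(t,s)\,dt\,d\xi,\qquad0<u<1. \tag{5}$$
This function is real, by conjugate symmetry, and square integrable. It need not be monotone. Its accuracy is governed by
$$\mathcal E_{\mu,\nu}(K)=\int_0^\infty\left\{\frac{S(t)}{1+KH(t)^{1/2}}\right\}^{1/2}dt.$$

**Lemma 1.** *Suppose that $\mu$ has no atoms and $\int_0^\infty S^{1/2}dt<\infty$. There is an absolute constant $A_0\ge e$ such that, for every $\nu$ and every integer $1\le L\le N/50$,*
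$$\|E\hat Q-Q_\mu\|\le A_0\,\mathcal E_{\mu,\nu}(\sqrt{NL}),\qquad E\|\hat Q-E\hat Q\|^2\le A_0^L\,\mathcal E^2_{\mu,\nu}(\sqrt{NL}).$$

The bias bound depends on $NL$ in place of $N$. The price is a factor $A_0^L$ in the variance, which averaging over $n$ subgroups absorbs when $L$ is a small multiple of $\log n$.

### 3.2 Bias-corrected Wasserstein survival regression

Let $(Z_i,\mu_i,\nu_i,N_i)$, $i=1,\dots,n$, be independent copies of $(Z,\mu,\nu,N)$, where $Z\in\mathbb R^p$ and $n\ge3$. The conditional law of $N$ may depend on $n$. Given these variables, the subgroups provide independent censored samples as in Section 3.1. We observe the $Z_i$ and these samples.

The target is the regression function of Zhou and Müller (2025),
$$m(z)=\operatorname*{arg\,min}_{\omega\in\mathcal W}E\{w(z)d^2_{\mathcal W}(\mu,\omega)\}=\operatorname{Proj}E\{w(z)Q_\mu\}.$$
Here $w(z)=1+(Z-\theta)^{\mathrm T}\Sigma^{-1}(z-\theta)$, with $\theta=EZ$ and $\Sigma=\operatorname{Var}Z$. The second equality follows by expanding the square and using $Ew(z)=1$. The empirical weights are $\hat w_i(z)=1+(Z_i-\bar Z)^{\mathrm T}\hat\Sigma^{-1}(z-\bar Z)$, where $\bar Z$ and $\hat\Sigma$ are the sample mean and covariance, with divisor $n$.

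For subgroup $i$, compute $\hat Q_i$ from (5) with
$$L_i=\min\{\lfloor N_i/50\rfloor,\ \lceil\log n/\log A_0\rceil\},$$
and put $\hat Q_i=0$ if $N_i<50$. The corrected estimate is
$$\hat m(z)=\operatorname{Proj}\Big\{\frac1n\sum_{i=1}^n\hat w_i(z)\hat Q_i\Big\}. \tag{6}$$
If $\hat\Sigma$ is singular, let $\hat m(z)$ be any fixed element of $\mathcal W$. Replacing $\hat Q_i$ in (6) by the KM quantile function gives the WKM estimate $\hat m_{\mathrm{WKM}}(z)$.

## 4 Theory

The general upper bound uses two conditions.

**(A1)** Almost surely, $\mu$ has no atoms.

**(A2)** $\Sigma$ is positive definite, $E\|Z\|_E^4<\infty$, and $E\{(1+\|Z\|_E^2)\|Q_\mu\|^2\}<\infty$.

The last part of (A2) is automatic when $\mathcal T=[0,\tau]$. Fourth moments are also implicit in the proof of Zhou and Müller (2025), which applies the central limit theorem to $\hat\Sigma$.

**Theorem 1.** *Assume (A1) and (A2). Put $K^2=N\min(N,\log n)$, and suppose that*
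$$\rho_n^2=E\{(1+\|Z\|_E^2)\,\mathcal E^2_{\mu,\nu}(K)\}$$
*is finite. Then, for every $B<\infty$,*
$$\sup_{\|z\|_E\le B}d_{\mathcal W}\{\hat m(z),m(z)\}=O_p(n^{-1/2}+\rho_n).$$
*If $\mathcal T=[0,\tau]$, the expected square of the left side is at most $C(\tau^2/n+\rho_n^2)$, where $C$ depends only on $B$ and the law of $Z$.*

To obtain explicit rates we quantify the censoring and specify the subgroup sizes. Let $\eta\in(0,1]$ and $\gamma\ge0$.

**(A3)** Almost surely, $\nu([t,\infty])\ge\eta S_\mu(t)^\gamma$ for every $t$ with $S_\mu(t)>0$.

**(A4)** $N$ is independent of $(Z,\mu,\nu)$. Either it equals an integer $\lambda_n\ge1$, or it is Poisson with mean $\lambda_n\ge\log n$.

Conditions (C1) and (C2) of Zhou and Müller (2025) imply (A1), (A3) with $\gamma=0$, and (A4) for large $n$.

Take $\mathcal T=[0,\tau]$ and fix a law of $Z$ satisfying (A2). Let $\mathcal P(\eta,\gamma)$ be the set of laws of $(Z,\mu,\nu)$ with this marginal that satisfy (A1) and (A3). Define
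$$K_n^2=\lambda_n\min(\lambda_n,\log n),\qquad\alpha=\min\Big(\frac12,\frac1{1+\gamma}\Big),\qquad \mathcal R_n=\frac1n+(1+\eta K_n^2)^{-\alpha}.$$

**Theorem 2.** *Let $\mathcal T=[0,\tau]$ and assume (A4). For all $n\ge3$, $\eta\in(0,1]$ and $\gamma\ge0$,*
$$\sup_{\mathcal P(\eta,\gamma)}E\sup_{\|z\|_E\le B}d^2_{\mathcal W}\{\hat m(z),m(z)\}\le C\tau^2\mathcal R_n,$$
*where $C$ depends only on $B$ and the law of $Z$. Conversely, there is an absolute constant $c>0$ such that, for every $z$,*
$$\inf_{\check m}\sup_{\mathcal P(\eta,\gamma)}E\,d^2_{\mathcal W}\{\check m,m(z)\}\ge c\,\tau^2\mathcal R_n,$$
*where the infimum is over all estimates. For $\gamma=0$, the lower bound remains valid when one also requires $F_\mu^{-1}(1)=\tau$ and $S_\nu(\tau)\ge\eta$, as in Condition (C1).*

Thus $n^{-1/2}+(\lambda_n\log n)^{-1/4}$ is the optimal rate in the original model. For Poisson sizes and fixed $\eta$ and $\gamma$, the parametric rate is attainable over $\mathcal P(\eta,\gamma)$ exactly when $\lambda_n$ is at least of order $n^{\max(2,1+\gamma)}/\log n$.

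The case $\eta=1$, $\gamma=0$ has no censoring. For fixed sizes it agrees with the rate of Bourarach et al. (2026), and we claim no novelty for that case.

The change of exponent at $\gamma=1$ has a classical counterpart. In the model $S_\nu=S_\mu^\gamma$ of Koziol and Green (1976), the expected censored fraction is $\gamma/(1+\gamma)$. The integral $\int dF_\mu/S_\nu$, familiar from the whole-line theory of the KM estimator (Gill, 1983; Chen and Lo, 1997), is then finite exactly when $\gamma<1$. Theorem 2 has no additional logarithm at this critical value.

For $\mathcal T=[0,\infty)$, Condition (A3) with $\gamma<1$ gives
$$\mathcal E^2_{\mu,\nu}(K)\le(1+\eta^{1/2}K)^{-1}\Big(\int_0^\infty S_\mu^{(1-\gamma)/4}dt\Big)^2.$$
Under (A1)–(A4), Theorem 1 therefore still yields the rate $n^{-1/2}+(1+\eta K_n^2)^{-1/4}$, provided that $1+\|Z\|_E^2$ times the squared integral has finite mean.

Finally, the improvement requires a change of estimate. Bourarach et al. (2026) make the corresponding observation for empirical barycenters under sparse sampling.

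**Proposition 1.** *Let $\mathcal T=[0,\tau]$, and assume (A2) and the Poisson case of (A4), with $\lambda_n=o(n^2)$. Let $\mu$ be uniform on $[0,\tau/3]\cup[2\tau/3,\tau]$, with no censoring. There is an absolute constant $c>0$ such that, for every $z$,*
$$P\big[d_{\mathcal W}\{\hat m_{\mathrm{WKM}}(z),m(z)\}\ge c\tau\lambda_n^{-1/4}\big]\to1.$$

## 5 Discussion

Averaging over subgroups reduces the variance of KM quantile functions but leaves their bias unchanged. Over the classes $\mathcal P(\eta,\gamma)$, Theorem 2 identifies how much of this bias can be removed.

The construction is designed to establish rates. Its constants are large, it splits each sample many times, and we make no claim about its numerical performance. The lower bound concerns the whole class defined by the inequality (A3), and the exact Koziol-Green submodel may be easier. For unbounded survival times, and for Poisson means below $\log n$, we prove upper bounds only.

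# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Proof of Lemma 1

We first study one block, then bound the bias and variance of $\Psi(t,s)$, and finally integrate over $t$ and $s$. Outside integrals, functions written without an argument are evaluated at $t$.

Suppose that $H(t)>0$. For $u<u'\le t$ we have $\Lambda(u')-\Lambda(u)\le\log H(u)-\log H(u')$. Since $\Lambda$ is continuous, the image of $d\Lambda$ under $-\log H$ is at most Lebesgue measure. Hence, for measurable $g\ge0$,
$$\int_0^tg(H)\,d\Lambda\le\int_{H(t)}^1g(h)\,\frac{dh}h. \tag{7}$$

**Lemma S.1.** *Let $r\le b$ and $H(t)>0$, and write $o=q/(1-q)$.*

*(a) We have $q\le bH/r$, and $1-q\le4/(bH)$ if $bH\ge2r$. Also $e^{-\Lambda_0}\le e^2S\max\{1,2r/(bH)\}$.*

*(b) For measurable $g\ge0$,*
$$\int_0^tg(o)\,d\Lambda\lesssim r^{-1/2}\int_{o(t)}^\infty g(v)\,\frac{dv}v.$$

*(c) Let $\sigma^2=A/\max(r,bH)$ for a suitable absolute constant $A$, and let $I'$ come from an independent block. Then*
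$$\operatorname{Var}X\le\sigma^2,\qquad E\Big\{\int_0^t(1-I')\,dX\Big\}^2\le\sigma^2,\qquad Ee^{-(X-\Lambda_0)/4}\lesssim1.$$

*Proof.* (a) The variable $R(t)$ is binomial with parameters $b$ and $H(t)$. The first two claims are the inequalities of Markov and Chebyshev. By (7),
$$\Lambda-\Lambda_0=\int_0^t(1-q)\,d\Lambda\le\log_+\frac{2r}{bH}+\int_{2r/b}^\infty\frac{4\,dh}{bh^2}\le\log_+\frac{2r}{bH}+2,$$
which is the third.

(b) Represent the events $\{Y_j\ge u\}$ as $\{U_j\le H(u)\}$, with $U_j$ independent and uniform on $(0,1)$. Let $V=-\log U_{(r)}$, where $U_{(r)}$ is the $r$th smallest. Then $I(u)=\mathbf 1\{V\ge-\log H(u)\}$.

The variable $V$ has the law of $\sum_{k=r}^bE_k/k$, with $E_k$ independent standard exponentials. Thus $\operatorname{Var}V\le2/r$, and Chebyshev's inequality shows that its density satisfies $\sup g_V\gtrsim r^{1/2}$. This density is proportional to $e^{-rv}(1-e^{-v})^{b-r}$ and is log-concave. Therefore $g_V\circ F_V^{-1}$ is concave and nonnegative, and
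$$g_V\ge(\sup g_V)F_V(1-F_V)\gtrsim r^{1/2}F_V(1-F_V).$$
This is the usual isoperimetric argument for log-concave laws; compare Bobkov (1999). Regarding $o$ as a function of $h=H(u)$, it says that $d\log o/d\log h\gtrsim r^{1/2}$. Changing variables in (7) proves (b).

(c) Write $X=M+W$, where $W=\int_0^tI\,d\Lambda$ and $M$ is the counting-process martingale (Andersen et al., 1993). Deaths occur at distinct times and at distinct values of $R$. The squared jumps of $X$ therefore sum to at most $\sum_{k\ge r}k^{-2}\le2/r$, and so $EM^2\le2/r$. Also $E(I/R)\le2E\{1/(R+1)\}\le2/(bH)$. By (7),
$$EM^2=\int_0^tE(I/R)\,d\Lambda\le\frac2{bH(t)}.$$

Again by (7), $W$ is a 1-Lipschitz function of $V$, which gives $\operatorname{Var}W\le2/r$. Moreover, $0\le\Lambda-W\le(-\log H-V)_+$. If $bH\ge2r$, the binomial bound in (a) gives
$$\operatorname{Var}W\le\int_0^\infty2x\,P(V<-\log H-x)\,dx\le\int_0^\infty\frac{8xe^{-x}}{bH}\,dx=\frac8{bH}.$$
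This proves the bound on $\operatorname{Var}X$.

Let $W'$ and $V'$ belong to the independent block. Since $I$ and $I'$ are nonincreasing indicators,
$$\int_0^t(1-I')\,dX=\int_0^t(1-I')\,dM+(W-W')_+.$$
The second moment is at most $2EM^2+2\operatorname{Var}W$, as required.

Finally, the stochastic exponential of $-M/2$ is $e^{W/2}\prod_{u\le t}[1-\{X(u)-X(u-)\}/2]$. It is a nonnegative local martingale, so its mean is at most 1. Because $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, it is at least $e^{-M/2-1/2}$. Thus $Ee^{-M/2}\le e^{1/2}$. By Jensen's inequality,
$$Ee^{-(W-EW)/2}\le Ee^{|V-V'|/2}\le2\prod_{k\ge1}\{1-1/(4k^2)\}^{-1}<\infty.$$
The Cauchy-Schwarz inequality completes the proof. □

**Lemma S.2.** *Put $\beta(t)=4^JbH(t)/r$ and $\varepsilon=\min\{1,\beta(t)^{-1/2}\}$. If the absolute constant $\kappa$ is small enough, then for all $t$ and $s$,*
$$|E\Psi-S^s|\lesssim S^{1/2}\varepsilon,\qquad E|\Psi-E\Psi|^2\le A^LS\varepsilon^2.$$

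*Proof.* If $H(t)=0$ or $r>b$, then $\Psi=0$ almost surely and $\varepsilon=1$ by (3), so both claims hold. Assume from now on that $H(t)>0$ and $r\le b$. The constants below do not depend on $\kappa$. By (3),
$$|s|\le\kappa L2^{-J}r^{1/2},\qquad|s|\sigma\lesssim\kappa L\varepsilon. \tag{8}$$

*The decomposition of the hazard.* Let $v_j=4^{j+1}o$. At every time point,
$$\beta\ge8\quad\text{implies}\quad v_J\ge\beta. \tag{9}$$
Indeed, if $r=1$, then $o=(1-H)^{-b}-1\ge bH$. If $r\ge2$, then $J=0$, and Lemma S.1(a) gives $1-q\le2/\beta\le1/4$. Either bound gives (9). In particular, $\min(1,v_J^{-1/2})\lesssim\varepsilon$ at time $t$.

By (4), $|f_j(q)|\lesssim\min(v_j,v_j^{-1/2})$ for $j\le J$, and $|f_j(q)|\lesssim4^{J-j}\min(v_J,v_J^{-1/2})$ for $j>J$. Lemma S.1(b) then gives
$$|\Lambda_j|\lesssim r^{-1/2}\begin{cases}\min(1,2^{J-j}\varepsilon),&1\le j\le J,\\4^{J-j}\varepsilon,&j>J.\end{cases} \tag{10}$$
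The series telescopes:
$$\Lambda^*:=\sum_{j\ge0}\Lambda_j=\int_0^t\chi(q)\,d\Lambda,\qquad\chi=1-y_J+y_J(1-y_J)\varphi(y_J).$$
We have $\chi\ge0$, and $\chi=1$ wherever $y_J\le1/2$. By (4) and (9), $\chi(q)=1$ wherever $\beta\ge8$. Since $\beta$ is nonincreasing in time, (7) gives
$$\Lambda^*=\Lambda\ \text{ if }\beta\ge8,\qquad e^{-\Lambda^*}\le8S/\beta\ \text{ if }\beta<8. \tag{11}$$

*The pilot.* Let $\Delta=X_*-\Lambda_0$. Among the $16L-1$ copies defining the median, at least $8L$ are at distance at least $|\Delta|$ from $\Lambda_0$, and at least $8L$ are at most $X_*$. Summing over subsets of size $8L$ and using independence,
$$E|\Delta|^{16L}\le2^{16L}\sigma^{16L},\qquad Ee^{-2L\Delta}\le2^{16L}\{Ee^{-(X-\Lambda_0)/4}\}^{8L}.$$
By Lemma S.1(c) and Jensen's inequality,
$$\|\Delta\|_{16L}\le2\sigma,\qquad Ee^{-2\Delta}\lesssim1. \tag{12}$$

*The bias.* Let $\exp_k(x)=\sum_{l=0}^kx^l/l!$. The derivative of $e^{-x}\exp_k(x)$ is $-e^{-x}x^k/k!$. Hence, for complex $x$,
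$$|e^{-x}\exp_k(x)-1|\le\max(1,e^{-\operatorname{Re}x})\Big(\frac{e|x|}{k+1}\Big)^{k+1}. \tag{13}$$
We have $E(P_0\mid X_*)=\exp_L(s\Delta)$, $EP_j=\exp_{k_j}(-s\Lambda_j)$ and $EG=1-y_J(q)$. By independence,
$$E\Psi=\{1-y_J(q)\}\,e^{-s\Lambda^*}\prod_{j\ge0}(1+\omega_j),$$
where
$$\omega_0=E\{e^{-s\Delta}\exp_L(s\Delta)\}-1,\qquad\omega_j=e^{s\Lambda_j}\exp_{k_j}(-s\Lambda_j)-1.$$
We bound these terms with (8), (10), (12) and (13), taking $\kappa$ small. Note that $|\Lambda_j|\lesssim1$ for $j\ge1$.

For $j=0$, the Cauchy-Schwarz inequality gives
$$|\omega_0|\lesssim\{2e|s|\sigma/(L+1)\}^{L+1}\le\varepsilon.$$
For $j=J-l\ge1$ with $l\ge0$, we have $k_j\ge\lfloor2^{l/2}\rfloor\ge1$ and
$$\frac{e|s\Lambda_j|}{k_j+1}\le\tfrac12\,2^{-l/2}\min(1,2^l\varepsilon).$$
The exponent in (13) is at least 2, so $|\omega_j|\lesssim2^{-k_j}2^{-l}\min(1,2^l\varepsilon)\le2^{-\lfloor2^{l/2}\rfloor}\varepsilon$.

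For $j=J+l$ with $l\ge1$, we have $k_j+1\ge L2^{-J-3l/2}$. The same ratio is then at most $2^{-l/2}\varepsilon$, so $|\omega_j|\lesssim2^{-l/2}\varepsilon$. This includes the indices with $k_j=0$.

Thus $\sum_j|\omega_j|\lesssim\varepsilon$, and $|\prod_j(1+\omega_j)-1|\lesssim\varepsilon$. If $\beta\ge8$, then $\Lambda^*=\Lambda$ and $y_J(q)\le\beta^{-1/2}$, which proves the bias bound. If $\beta<8$, then $\varepsilon\gtrsim1$ and $1-y_J(q)\le4^{J+1}q\le4\beta$. By (11),
$$|E\Psi|\lesssim\beta(S/\beta)^{1/2}\lesssim S^{1/2},$$
which proves it again.

*The variance.* Write $\Psi=e^{-s\Lambda_0}G\,\Xi$, where $\Xi=(e^{-s\Delta}P_0)\prod_{j\ge1}P_j$ is independent of $G$. By (8), we may assume $3|s|\sigma\le L\varepsilon$.

Given $X_*$, the variables $X_l-X_*$ are independent, with $L^2$ norms at most $\sigma+|\Delta|$. Also $|e^{-s\Delta}-1|\le|s\Delta|\max(1,e^{-\Delta/2})$. Hölder's inequality and (12) yield
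$$\|e^{-s\Delta}P_0-1\|_2\lesssim\sum_{k=1}^L\frac{(3|s|\sigma)^k}{k!}\le\varepsilon e^L.$$

A polynomial of degree $d\ge1$ that is bounded by 1 on $[0,1]$ has coefficients with absolute sum at most $A^d$, as one sees by expanding it in shifted Chebyshev polynomials. Exact division by $x$ or $1-x$ increases this sum by a factor of at most $d$. The $f_j$ are uniformly bounded, so $\sum_k|a_{jk}|\le A^{2^j}$. Lemma S.1(c) then gives $\|\hat\Lambda_j\|_2\le A^{2^j}\sigma$. Consequently $\|P_j-1\|_2\le\varepsilon(c_j-1)$, where
$$c_j=\sum_{k=0}^{k_j}\frac{(A^{2^j}L)^k}{k!}\le(2^jA^{2^j})^{k_j}\exp(2^{-j}L).$$
Since $\sum_j2^jk_j\le6L$, we have $\prod_{j\ge1}c_j\le A^L$. Independent variables $\Xi_j$ satisfy $\|\prod_j\Xi_j-1\|_2\le\prod_j(1+\|\Xi_j-1\|_2)-1$. As $\varepsilon\le1$, we conclude that
$$\|\Xi-1\|_2\le A^L\varepsilon.$$

The coefficient bound also gives $|G|\le A^L$. Furthermore, $G=0$ unless one of its at most $2L$ indicators equals 1, and $G=1$ if $I'(t)=1$. Hence
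$$EG^2\le A^Lq,\qquad E(G-1)^2\le A^L(1-q).$$

If $bH<2r$, Lemma S.1(a) gives $E|\Psi|^2\le A^Lqe^{-\Lambda_0}\le A^LS$. This suffices because $\varepsilon^{-2}\le2\cdot4^J\le2L^2$. If $bH\ge2r$, then $e^{-\Lambda_0}\le e^2S$ and $1-q\le4/(bH)\le4L^2\varepsilon^2$. Therefore
$$E|\Psi-E\Psi|^2\le e^{-\Lambda_0}E|G\Xi-1|^2\le A^LS\varepsilon^2.\qquad\square$$

*Completion of the proof of Lemma 1.* Fix $\kappa$ as in Lemma S.2. Since $b\ge N/(100L)$, (3) gives $\beta\gtrsim NLH/|s|^2$. Thus
$$\int_{\mathbb R}\frac{\varepsilon^2}{|s|^2}\,d\xi\lesssim\int_{\mathbb R}\min\Big(\frac1{|s|^2},\frac1{NLH}\Big)d\xi\lesssim\frac1{1+\sqrt{NLH}}.$$
Let $\psi_t$ be the inverse Mellin transform of $\Psi(t,s)/s$, restricted to $(0,1)$. By (1), (2) and Lemma S.2,
$$\|E\psi_t-\mathbf 1_{(0,S(t))}\|^2\lesssim\frac{S(t)}{1+\sqrt{NLH(t)}},\qquad E\|\psi_t-E\psi_t\|^2\le\frac{A^LS(t)}{1+\sqrt{NLH(t)}}.$$
We have $\hat Q(1-\cdot)=\int_0^\infty\psi_t\,dt$. Both claims now follow from (2) and Minkowski's integral inequality. The assumption $\int S^{1/2}dt<\infty$ justifies the interchanges of integration. □

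### S.1.2 Proof of Theorem 1

Write $\tilde z=(1,z^{\mathrm T})^{\mathrm T}$, $\Gamma=E(\tilde Z\tilde Z^{\mathrm T})$ and $\hat\Gamma=n^{-1}\sum_i\tilde Z_i\tilde Z_i^{\mathrm T}$. Then $\hat w_i(z)=\tilde z^{\mathrm T}\hat\Gamma^{-1}\tilde Z_i$, and $m(z)=\operatorname{Proj}\ell(z)$ with $\ell(z)=\tilde z^{\mathrm T}\Gamma^{-1}E(\tilde ZQ_\mu)$. Since $\ell$ is linear in $\tilde z$,
$$\frac1n\sum_i\hat w_i(z)\hat Q_i-\ell(z)=\tilde z^{\mathrm T}\hat\Gamma^{-1}\mathcal U,\qquad\mathcal U=\frac1n\sum_i\tilde Z_i\{\hat Q_i-\ell(Z_i)\}.$$
Here $\mathcal U$ belongs to the Hilbert space $L^2(0,1)^{p+1}$.

Let $\Omega_n$ be the event that the smallest eigenvalue of $\hat\Gamma$ is at least half that of $\Gamma$. By (A2) and Chebyshev's inequality, $P(\Omega_n^c)\le C/n$. On $\Omega_n$, the Lipschitz property of $\operatorname{Proj}$ gives
$$\sup_{\|z\|_E\le B}d_{\mathcal W}\{\hat m(z),m(z)\}\le C\|\mathcal U\|.$$

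Let $\bar Q_i=E(\hat Q_i\mid Z_i,\mu_i,\nu_i,N_i)$, $K_i^2=N_i\min(N_i,\log n)$ and $\mathcal E_i=\mathcal E_{\mu_i,\nu_i}(K_i)$. Finiteness of $\rho_n$ implies $\int S_{\mu_i}^{1/2}dt<\infty$ almost surely. If $N_i\ge50$, then $N_iL_i\asymp K_i^2$ and $A_0^{L_i}\le A_0n$. Lemma 1 gives
$$\|\bar Q_i-Q_{\mu_i}\|\lesssim\mathcal E_i,\qquad E(\|\hat Q_i-\bar Q_i\|^2\mid Z_i,\mu_i,\nu_i,N_i)\lesssim n\mathcal E_i^2. \tag{14}$$
If $N_i<50$, then $\hat Q_i=0$ and $\|Q_{\mu_i}\|\le\int S_{\mu_i}^{1/2}dt\lesssim\mathcal E_i$ by (2). So (14) holds in this case too.

Decompose
$$\mathcal U=\frac1n\sum_i\tilde Z_i\{Q_{\mu_i}-\ell(Z_i)\}+\frac1n\sum_i\tilde Z_i(\bar Q_i-Q_{\mu_i})+\frac1n\sum_i\tilde Z_i(\hat Q_i-\bar Q_i).$$
The first sum has independent centered terms. Its expected squared norm is $O(1/n)$ by (A2), and at most $C\tau^2/n$ if $\mathcal T=[0,\tau]$. The second has expected squared norm $\lesssim\rho_n^2$, by Jensen's inequality and (14). The third has independent centered terms, so its expected squared norm is also $\lesssim\rho_n^2$ by (14).

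This proves the bound in probability. For $\mathcal T=[0,\tau]$, the bound in expectation follows because $d_{\mathcal W}\le\tau$ on $\Omega_n^c$. □

### S.1.3 Proof of Theorem 2

**Upper bound.** Condition (A3) gives $H\ge\eta S^{1+\gamma}$. We have $1+x\ge x^{2\alpha}$ for $x\ge0$, and $\alpha(1+\gamma)\le1$. Hence
$$\frac S{1+KH^{1/2}}\le\min\{1,(\eta K^2)^{-\alpha}\},\qquad\mathcal E^2_{\mu,\nu}(K)\le2\tau^2(1+\eta K^2)^{-\alpha}.$$
For fixed sizes, $K=K_n$. For Poisson sizes, $K\ge K_n/2$ when $N\ge\lambda_n/2$, and
$$P(N<\lambda_n/2)\le4/\lambda_n\le4/K_n\lesssim(1+\eta K_n^2)^{-\alpha}.$$
Theorem 1 gives the claim.

**Lower bound.** By scaling, take $\tau=1$. In all the laws below, $(\mu,\nu)$ is independent of $Z$, so that $m(z)$ has quantile function $EQ_\mu$ for every $z$. We use Le Cam's two-point bound (Tsybakov, 2009): if two targets are at distance $\delta$ and the laws of the data are within $1/2$ in total variation, then the minimax squared risk is $\gtrsim\delta^2$.

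For the term $1/n$, censor at time 2, which censors nothing. Let $\mu$ be uniform on $[0,1]$ with probability $1/2\pm n^{-1/2}/8$, and uniform on $[1/2,1]$ otherwise. The two targets are at distance $\gtrsim n^{-1/2}$. By Pinsker's inequality, the total variation distance is at most $1/2$ even if the $\mu_i$ are observed.

For the other term, let $a$ and $u$ satisfy
$$\max(\eta u^{1+\gamma},K_n^{-2})\le a\le u\le1,\qquad\text{with } u=1\ \text{ or }\ a\le u/2. \tag{15}$$
We show that the minimax squared risk is $\gtrsim u/(K_n\sqrt a)$, and then choose $a$ and $u$.

*Step 1: a family with affine observed law.* For $x\in[0,1/2]$, put
$$S_1=x+(1-x)u,\qquad H_1=x+(1-x)a,\qquad S_2=(1-x)aS_1/H_1.$$
Let $\mu_x$ spread the masses $1-S_1$, $S_1-S_2$ and $S_2$ uniformly over $[0,1/16]$, $[1/16,1/8]$ and $[15/16,1]$, respectively. Let $\nu_x$ have mass $H_1/S_1$ at 2 and its remaining mass at $1/16$. By convexity and (15),
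$$\eta S_1^{1+\gamma}\le\eta x+(1-x)\eta u^{1+\gamma}\le H_1.$$
Thus (A1) and (A3) hold. Also $F_{\mu_x}^{-1}(1)=1$, and $S_{\nu_x}(1)\ge\eta$ when $\gamma=0$.

A subject dies in the first interval, is censored, dies in the second interval, or dies in the third, with respective probabilities
$$(1-x)(1-u),\qquad(1-x)(u-a),\qquad x,\qquad(1-x)a.$$
The law of $(Y,\delta)$ is therefore $\mathsf P_x=(1-x)\mathsf P_0+x\mathsf P_1$, where $\mathsf P_0$ and $\mathsf P_1$ are mutually singular and do not depend on $x$.

Differentiation gives
$$-\frac{S_2'}{S_2}=\frac1{1-x}+\frac{u-a}{S_1H_1},$$
so $S_2$ is strictly decreasing. For $x\le a/2$ we have $u\le S_1\le3u/2$, $H_1\le3a/2$ and $S_2\ge u/3$. In either case of (15),
$$|S_2'(x)|\ge\frac u3\Big\{1+\frac{4(u-a)}{9ua}\Big\}\ge\frac{2u}{27a},\qquad0\le x\le a/2. \tag{16}$$

*Step 2: two mixing distributions with separated targets.* Put $L_*=\min(\lambda_n,\log n)$, $h=L_*/\lambda_n\le1$ and $d=\lceil8L_*\rceil$. Note that $\sqrt h/L_*=1/K_n$. Define intervals $\mathcal J=[x_-,x_+]\subset[0,1/2]$ and $\mathcal J_0\subset\mathcal J\cap[0,a/2]$ as follows.

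- If $a\ge h$, let $\mathcal J=[a/4,\ a/4+\sqrt{ah}/4]$ and let $\mathcal J_0$ be its middle third.
- If $a<h$, let $\mathcal J=[0,h/2]$ and $\mathcal J_0=[a/8,a/4]$.

In both cases,
$$\frac{\lambda_n|\mathcal J|^2}{x_+(1-x_+)}\le L_*,\qquad(x-x_-)(x_+-x)\ge\frac{ah}{144}\quad\text{on }\mathcal J_0. \tag{17}$$
Choose an interval $\mathcal I\subset\mathcal J_0$ of length $\sqrt{ah}/(100d)\asymp\sqrt a/K_n$. It fits in the second case because $a\ge K_n^{-2}$. By (16), its image $\mathcal V=S_2(\mathcal I)$ has length $|\mathcal V|\gtrsim u/(K_n\sqrt a)$.

Consider the continuous function
$$g(x)=\frac1{|\mathcal V|}\int_{\mathcal V}\mathbf 1\{v<S_2(x)\}\,dv.$$
It takes values in $[0,1]$ and falls from 1 to 0 across $\mathcal I$. Suppose that a polynomial $f$ of degree at most $d$ were within $1/4$ of $g$ on $\mathcal J$. Then $f$ would change by at least $1/2$ across $\mathcal I$. Bernstein's inequality states that
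$$|f'(x)|\le\frac{d\,\sup_{\mathcal J}|f|}{\{(x-x_-)(x_+-x)\}^{1/2}}.$$
By (17), the change is at most $(5/4)(12/100)<1/2$, a contradiction.

The uniform distance from $g$ to these polynomials is therefore at least $1/4$. By the Hahn-Banach and Riesz theorems, some signed measure on $\mathcal J$ of total variation norm 1 annihilates them and integrates $g$ to at least $1/4$. Twice its positive and negative parts are probability measures $\Pi_1$ and $\Pi_0$. They have the same moments up to order $d$, and $\int g\,d(\Pi_1-\Pi_0)\ge1/2$.

Under hypothesis $j\in\{0,1\}$, draw $x\sim\Pi_j$ and set $(\mu,\nu)=(\mu_x,\nu_x)$. For almost every $v$,
$$|Q_{\mu_x}(1-v)-\mathbf 1\{v<S_2(x)\}|\le1/8.$$
The difference of the two target quantile functions at $1-v$ thus has average at least $1/4$ over $v\in\mathcal V$. By the Cauchy-Schwarz inequality, the squared distance between the targets is at least $|\mathcal V|/16\gtrsim u/(K_n\sqrt a)$.

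*Step 3: the hypotheses are hard to distinguish.* Since $\mathsf P_0$ and $\mathsf P_1$ are singular,
$$\int\frac{d\mathsf P_x}{d\mathsf P_{x_+}}\frac{d\mathsf P_{x'}}{d\mathsf P_{x_+}}\,d\mathsf P_{x_+}=1+\frac{(x-x_+)(x'-x_+)}{x_+(1-x_+)}.$$
Let $p_0$ and $p_1$ be the densities of one subgroup's data under the two hypotheses, relative to their law when $x=x_+$. Under that reference law, the binomial theorem and moment matching give
$$E(p_1-p_0)^2=\sum_{k>d}E\binom Nk\frac{\{\int(x-x_+)^kd(\Pi_1-\Pi_0)\}^2}{\{x_+(1-x_+)\}^k}.$$
If $\lambda_n<\log n$, then $N=\lambda_n<d$ by (A4), and the sum vanishes. Otherwise $L_*=\log n$. Both cases of (A4) satisfy $E\binom Nk\le\lambda_n^k/k!$, so by (17) the sum is at most
$$4\sum_{k>d}\frac{L_*^k}{k!}\le4\sum_{k>d}(e/8)^k\le4e^{-d}\le4n^{-8}.$$
The total variation distance is then at most $n^{-4}$ for one subgroup, and at most $n^{-3}<1/2$ for the whole sample. The two-point bound gives a risk $\gtrsim u/(K_n\sqrt a)$.

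*Step 4: choice of $a$ and $u$.* The choice $u=1$, $a=\max(\eta,K_n^{-2})$ satisfies (15) and gives the bound $\min\{1,(\eta K_n^2)^{-1/2}\}$. This suffices if $\gamma\le1$ or $\eta K_n^2<4$.

If $\gamma>1$ and $\eta K_n^2\ge4$, take
$$a=K_n^{-2},\qquad u=\min\{1/2,\ (\eta K_n^2)^{-1/(1+\gamma)}\}.$$
Then $\eta u^{1+\gamma}\le a$. Also $K_n\ge2$ and $u\ge1/K_n$, so $a\le u/2$. Hence (15) holds, and the resulting bound is $u\gtrsim(1+\eta K_n^2)^{-1/(1+\gamma)}$. □

### S.1.4 Proof of Proposition 1

Without censoring, the KM estimator is the empirical measure $\hat\mu_i$. When $N_i=0$, take any fixed element of $\mathcal W$. The function $\bar Q=EQ_{\hat\mu_1}$ is a quantile function.

The $Q_{\hat\mu_i}$ are bounded, independent and identically distributed, and independent of the covariates. Moreover, $n^{-1}\sum_i\hat w_i(z)=1$ and $n^{-1}\sum_i\hat w_i(z)^2=O_p(1)$. By the Lipschitz property of $\operatorname{Proj}$, the quantile function of $\hat m_{\mathrm{WKM}}(z)$ is within $O_p(n^{-1/2})$ of $\bar Q$.

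Let $u_n=1/2-\lambda_n^{-1/2}$. The law of large numbers gives $Q_{\hat\mu_1}(u_n)\ge\tau/3-o_p(1)$. With $\Phi$ the standard normal distribution function, the central limit theorem gives
$$P\{Q_{\hat\mu_1}(u_n)\ge2\tau/3\}=P\{F_{\hat\mu_1}(\tau/2)<u_n\}+o(1)\to\Phi(-2).$$
Hence $\liminf\bar Q(u_n)\ge\{1+\Phi(-2)\}\tau/3$. On $[u_n,1/2]$ we have $\bar Q\ge\bar Q(u_n)$ and $Q_\mu\le\tau/3$. Therefore $\|\bar Q-Q_\mu\|\gtrsim\tau\lambda_n^{-1/4}$ for large $n$. Since $m(z)=\mu$ and $n^{-1/2}=o(\lambda_n^{-1/4})$, the claim follows. □
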